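\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[top=1.25in, left=1.2in, right=1.2in, bottom=1.5in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Fourier Type and the Law of Large Numbers\\ for the Discrete Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $B$ be a separable complex Banach space and $1\le p<2$. Consider all identically distributed $B$-valued sequences $(X_k)$ with finite $p$th moment and arbitrary dependence. We prove that they all satisfy $n^{-1/p}\sum_{k\le n}e^{ikt}X_k\to0$ almost surely, for almost all $t$, if and only if $B$ has Fourier type $q$ for some $q>p$. For $1<p<2$, they all satisfy the weak law, with $t$ drawn uniformly at random, if and only if the Hausdorff--Young inequality of weak type $(p,p')$ holds in $B$. The main step shows that a bound from $\ell^p$ to $L^1$ for $B$-valued trigonometric sums improves itself to weak type $(p,p')$. It also yields an exact formula for the supremum of the Fourier types of $B$ in terms of finite Fourier matrices.
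\end{abstract}

\section{Introduction and Results}

For real random variables, the strong law and its Marcinkiewicz--Zygmund rate need only pairwise independence; see Etemadi (1981), Rio (1995) and Korchevsky (2014). Zhang (2016) observed that even this can be dropped if the summands are rotated at a typical frequency. For random vectors, the rate depends on the geometry of the space even under full independence. Throughout, $B\ne\{0\}$ is a separable complex Banach space. We start from two known facts.

\begin{proposition}\label{known}
Let $1\le p<2$.

(a) (de Acosta, 1981) The convergence $n^{-1/p}\sum_{k\le n}X_k\to0$ holds a.s. for all centered i.i.d. $B$-valued sequences with finite $p$th moment if and only if $B$ has Rademacher type $p$.

(b) (Zhang, 2016) If $(X_k)$ is real and identically distributed with finite $p$th moment, then for almost all $t$ we have $n^{-1/p}\sum_{k\le n}e^{ikt}X_k\to0$ a.s.
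\end{proposition}

The purpose of this paper is to find the property of $B$ that is equivalent to (b), as Rademacher type is equivalent to the law in (a). The answer also tests Zhang's analogy between a typical frequency and pairwise independence.

Let $\lambda$ be normalized Lebesgue measure on the circle $[-\pi,\pi)$. For $B$-valued random variables $(X_k)_{k\ge1}$, and for a finitely supported family $x=(x_k)_{k\in\mathbb Z}$ in $B$, put
$$S_n(t)=\sum_{k=1}^ne^{ikt}X_k,\qquad F_x(t)=\sum_ke^{ikt}x_k,\qquad |x|_p=\Big(\sum_k\|x_k\|^p\Big)^{1/p}.$$
We write $\|\cdot\|_u$ for the norm of $L^u(\lambda;B)$, and $p'=p/(p-1)$. The space $B$ has \emph{Fourier type} $q\in[1,2]$ if $\|F_x\|_{q'}\le C|x|_q$ for all $x$. This notion is due to Peetre (1969); for its equivalent forms see Garc\'ia-Cuerva et al. (1998). Let $p_B$ be the supremum of the Fourier types of $B$. By interpolation, $B$ has Fourier type $q$ for $1\le q<p_B$. Finally, let $\psi(K)=\psi_B(K)$ be the least constant such that
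$$\frac1K\sum_{m=0}^{K-1}\Big\|\sum_{k=0}^{K-1}e^{2\pi ikm/K}x_k\Big\|^2\le\psi(K)^2\sum_{k=0}^{K-1}\|x_k\|^2\qquad(x_k\in B).$$
Clearly $1\le\psi(K)\le\sqrt K$.

Our first theorem concerns the strong law.

\begin{theorem}\label{strong}
Let $1\le p<2$.

(a) Suppose $p<p_B$. Let $P(\|X_k\|>h)\le P(\xi>h)$ for all $k$ and $h\ge0$, where $\xi\ge0$ and $E\xi^p<\infty$. Then, for $1\le r\le p$, $\epsilon>0$ and almost all $t$,
\begin{equation}\label{BK}
\sum_{n=1}^\infty n^{p/r-2}P\Big(\max_{k\le n}\|S_k(t)\|>\epsilon n^{1/r}\Big)<\infty.
\end{equation}
Consequently, for almost all $t$, $n^{-1/p}S_n(t)\to0$ a.s.

(b) Suppose $p\ge p_B$. Then there are $c>0$ and an identically distributed sequence $(X_k)$ in the unit ball of $B$ such that, for every $t$,
$$\limsup_{n\to\infty}n^{-1/p}\|S_n(t)\|\ge c\quad\text{a.s.}$$

(c) The threshold is given by
$$\frac1{p_B}-\frac12=\inf_{K\ge2}\frac{\log\psi(K)}{\log K}=\lim_{K\to\infty}\frac{\log\psi(K)}{\log K}.$$
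\end{theorem}

Thus, if the strong law of order $p$ holds for bounded identically distributed sequences, then the full Baum--Katz theorem holds at some larger order. For $p=1$, a theorem of Bourgain (1982, 1988) identifies the condition $p_B>1$ with nontrivial Rademacher type. Etemadi's law, in contrast, holds in every $B$.

The weak law has a different characterization.

\begin{theorem}\label{weak}
For $1<p<2$ the following are equivalent.

(a) The weak Hausdorff--Young inequality holds in $B$: there is $C$ such that
\begin{equation}\label{W}
\lambda(\|F_x\|>h)\le\big(C|x|_p/h\big)^{p'}\quad\text{for all $x$ and all $h>0$.}\tag{$W_p$}
\end{equation}

(b) There is $C$ such that $\|F_x\|_1\le C|x|_p$ for all $x$.

(c) For every identically distributed $B$-valued sequence with finite $p$th moment, we have $n^{-1/p}\max_{k\le n}\|S_k(t)\|\to0$ in $\lambda\times P$-measure.

(d) For every strictly stationary ergodic $B$-valued sequence with finite $p$th moment, we have $n^{-1/p}S_n(t)\to0$ in $\lambda\times P$-measure.
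\end{theorem}

\begin{cor}\label{cor}
Let $1<p<2$. Each of the following assumptions implies \eqref{W}. Hence it implies Fourier type $q$, and the strong law of order $q$ for $S_n(t)$, for every $1\le q<p$.

(a) For every centered, pairwise independent, identically distributed $B$-valued sequence $(Y_k)$ with finite $p$th moment, $n^{-1/p}\sum_{k\le n}Y_k\to0$ in probability.

(b) $B$ has Hardy--Littlewood type $p$, that is, $\int_{\mathbb R}\|\hat f(v)\|^p|v|^{p-2}dv\le C\int_{\mathbb R}\|f\|^p$ for all $f\in L^1\cap L^p(\mathbb R;B)$.
\end{cor}

\begin{remark}\label{rem}
Let $1<p<2$. The distinctions at the critical exponent do occur.

(a) In $\ell^p$ the strong law of order $p$ holds for all centered, pairwise independent, identically distributed sequences with finite $p$th moment. For the Fourier transform in $\ell^p$, the weak law of order $p$ holds and the strong law fails.

(b) The $p'$-convexified Tsirelson space satisfies \eqref{W} but does not have Fourier type $p$. So Fourier type $p$ cannot replace \eqref{W} in Theorem \ref{weak}.

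We do not decide whether \eqref{W} implies the strong law of order $p$ for stationary sequences.
\end{remark}

Part (a) of Theorem \ref{strong} is Zhang's truncation argument with another maximal inequality. The main new assertions are the converses. A law of large numbers sees $F_x$ only on sets of frequencies of fixed positive measure, whereas Fourier type constrains $F_x$ on arbitrarily small sets. We pass from the first to the second without losing in the exponent. The closest earlier result is Bourgain's theorem quoted above, which produces some Fourier type greater than $1$ but does not identify $p_B$. Dominguez and Veraar (2019, Section 6) deduce from Hardy--Littlewood type $p\in(4/3,2)$ some Fourier type greater than $2p/(4-p)$. Corollary \ref{cor}(b) raises this to every $q<p$, for all $1<p<2$. In related directions, Vishakha (2024) extends Zhang's theorems to random fields, and the preprint arXiv:2612.18519 studies rates for pairwise independent vectors through a notion of pairwise type.

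Several tools are borrowed. Sorting frequencies by a random dilation is standard in sparse Fourier algorithms (Gilbert et al., 2002), and Taylor expansion off a grid in nonuniform ones (Anderson and Dahleh, 1996). The pairwise independence of a random arithmetic progression goes back to Joffe (1971). We use random translates as in Stein (1961), submultiplicativity in the manner of Maurey and Pisier (1976), and the maximal argument of Christ and Kiselev (2001).

\section{Proofs}

The letters $C$ and $c$ stand for positive constants whose values may change. We often use the following fact: if $(U,V)$ and $(U,-V)$ have the same law, then
\begin{equation}\label{sym}
P(\|U+V\|>h)\ge\tfrac12P(\|V\|>h).
\end{equation}

The first two lemmas come from one identity. Fix an integer $K\ge1$ and $\theta\in[0,1)$. Write the fractional part of $k\theta$ as $(j_k+\delta_k)/K$, where $j_k\in\{0,\dots,K-1\}$ and $0\le\delta_k<1$. For $0\le m<K$, expanding $e^{2\pi im\delta_k/K}$ in a power series gives
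\begin{equation}\label{expand}
F_x(t+2\pi m\theta)=\sum_{n\ge0}\frac{(2\pi im/K)^n}{n!}\sum_{j=0}^{K-1}e^{2\pi imj/K}H_{j,n}(t),\qquad H_{j,n}(t)=\sum_{k:\,j_k=j}e^{ikt}\delta_k^nx_k.
\end{equation}

\begin{lemma}\label{improve}
Let $1<s<2$ and $A\subset\mathbb Z$. Suppose that $\|F_x\|_1\le N|x|_s$ for all $x$ supported in $A$. Then, for all such $x$ and all $h>0$,
$$h\,\lambda(\|F_x\|>h)^{1/s'}\le4e^{2\pi}N|x|_s.$$
If $A=\mathbb Z$, then $B$ has Fourier type $q$ for every $1\le q<s$.
\end{lemma}

\begin{proof}
Let $\mu=\lambda(\|F_x\|>h)>0$ and $K=\lceil1/\mu\rceil\le2/\mu$. Apply the hypothesis to each $H_{j,n}$. By \eqref{expand} and H\"older's inequality, for every $\theta$,
$$\int\max_{0\le m<K}\|F_x(t+2\pi m\theta)\|\,\lambda(dt)\le e^{2\pi}N\sum_{j=0}^{K-1}\Big(\sum_{k:\,j_k=j}\|x_k\|^s\Big)^{1/s}\le e^{2\pi}NK^{1/s'}|x|_s.$$
Now choose $t$ and $\theta$ independently and uniformly. The points $t+2\pi m\theta$ are pairwise independent and uniform on the circle. Let $Z$ be the number of $m\in[0,K)$ with $\|F_x(t+2\pi m\theta)\|>h$. Then $EZ=K\mu\ge1$ and $EZ^2\le K\mu+(K\mu)^2$, so $P(Z>0)\ge1/2$. Averaging the last display over $\theta$ therefore gives
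$$h/2\le e^{2\pi}N(2/\mu)^{1/s'}|x|_s,$$
which proves the first claim.

For the second, fix unit vectors $u_k$. The sublinear map $(a_k)\mapsto\|\sum_ka_ke^{ikt}u_k\|$ has type $(1,\infty)$ and weak type $(s,s')$, with constants independent of $(u_k)$. By the Marcinkiewicz interpolation theorem it has type $(q,q')$ for $1<q<s$.
\end{proof}

\begin{lemma}\label{hash}
If $x$ has at most $K$ nonzero terms, then $\|F_x\|_2\le\sqrt3\,e^{2\pi}\psi(K)|x|_2$. Moreover, for $1<s<2$,
\begin{equation}\label{dyadic}
\|F_x\|_2\le C|x|_s\sum_{1\le2^l\le K}\psi(2^l)\,2^{l(1/2-1/s)}.
\end{equation}
\end{lemma}

\begin{proof}
Take the $L^2$ norm of \eqref{expand} with respect to uniform $(t,m)$. The left side gives $\|F_x\|_2$. By the definition of $\psi(K)$, for every $\theta$,
$$\|F_x\|_2^2\le e^{4\pi}\psi(K)^2\sum_{j}\Big(\sum_{k:\,j_k=j}\|x_k\|\Big)^2.$$
If $k\ne l$ and $j_k=j_l$, then $(k-l)\theta$ is within $1/K$ of an integer. For uniform $\theta$ this has probability at most $2/K$. So the mean of the last sum is at most $|x|_2^2+2|x|_1^2/K\le3|x|_2^2$.

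To get \eqref{dyadic}, rank the terms of $x$ by decreasing norm. Those with rank in $[2^l,2^{l+1})$ number at most $2^l$, and each has norm at most $2^{-l/s}|x|_s$. Apply the first claim to each such group.
\end{proof}

We shall also need the decimation step of the fast Fourier transform. If $x$ is supported in $[0,KL)$, put $G_j(t)=\sum_{k=0}^{K-1}e^{ikt}x_{j+Lk}$ for $0\le j<L$. Then $F_x(t)=\sum_je^{ijt}G_j(Lt)$, and hence
\begin{equation}\label{fft}
\frac1L\sum_{m=0}^{L-1}\|F_x(t+2\pi m/L)\|^2\le\psi(L)^2\sum_{j=0}^{L-1}\|G_j(Lt)\|^2.
\end{equation}

\begin{lemma}\label{psi}
(i) $\psi(KL)\le\psi(K)\psi(L)$.

(ii) If $\|F_x\|_2\le N|x|_2$ for all $x$ supported in $[0,K)$, then $\psi(K)\le e^{2\pi}N$.

(iii) $\psi(K)\le C\psi(K')$ whenever $K\le K'$.
\end{lemma}

\begin{proof}
For (i), average \eqref{fft} over $t=2\pi l/(KL)$, $0\le l<K$. For (ii), let $x^{(n)}_k=(k/K)^nx_k$. For $0\le v<1$,
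$$F_x(2\pi m/K)=\sum_{n\ge0}\frac{(-2\pi iv)^n}{n!}F_{x^{(n)}}\big(2\pi(m+v)/K\big),$$
and we take the $L^2$ norm with respect to uniform $(m,v)$. Part (iii) follows from (ii) and Lemma \ref{hash}.
\end{proof}

\begin{lemma}[Christ and Kiselev]\label{max}
Let $1\le s<u<\infty$, and suppose that $\|F_x\|_u\le N|x|_s$ for all $x$. Then the $L^u(\lambda)$ norm of $\max_n\|\sum_{k\le n}e^{ikt}x_k\|$ is at most $C_{s,u}N|x|_s$.
\end{lemma}

\begin{proof}
Let $|x|_s=1$, and divide $[0,1]$ into consecutive intervals $J_k$ of lengths $\|x_k\|^s$, omitting zero terms. For an interval $Q$ put $x^Q_k=x_k|Q\cap J_k|/|J_k|$, so that $|x^Q|_s^s\le|Q|$. An initial segment of $[0,1]$ is a disjoint union of dyadic intervals of distinct lengths. So the maximum is at most $\sum_{l\ge0}(\sum_{|Q|=2^{-l}}\|F_{x^Q}(t)\|^u)^{1/u}$, with $Q$ dyadic. The $L^u$ norm of this sum is at most $N\sum_l2^{l/u-l/s}$.
\end{proof}

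\subsection{Proof of Theorem \ref{strong}}

\begin{proof}[Proof of (a)]
Choose $p<q<p_B$. For fixed $n$, let $S_k'(t)$ be formed from the variables $X_kI\{\|X_k\|\le n^{1/r}\}$. Lemma \ref{max}, with $s=q$ and $u=q'$, gives
$$E\int\max_{k\le n}\|S'_k(t)\|^q\lambda(dt)\le CnE\min(\xi,n^{1/r})^q.$$
The truncation changes one of the first $n$ terms with probability at most $nP(\xi>n^{1/r})$. By Markov's inequality, the integral over $t$ of the series in \eqref{BK} is therefore at most
$$C_\epsilon\,E\sum_{n\ge1}n^{p/r-1}\min(1,\xi^qn^{-q/r})\le C_\epsilon E\xi^p.$$
For the last step, split the sum at $n=\xi^r$ and use $q>p$. This proves \eqref{BK}. For $r=p$ it implies that $\sum_mP(\max_{k\le2^m}\|S_k(t)\|>\epsilon2^{(m+1)/p})<\infty$. The Borel--Cantelli lemma, applied for rational $\epsilon$, gives the strong law.
\end{proof}

\begin{proof}[Proof of (c)]
Let $b\in[0,1/2]$ be the infimum. By Lemma \ref{psi}(i) and (iii), $\psi(K)=O(K^{b+\epsilon})$ for every $\epsilon>0$. Hence the limit exists and equals $b$.

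If $s>1$ and $1/s>1/2+b$, the sum in \eqref{dyadic} is bounded uniformly in $K$. Lemma \ref{improve} then gives $p_B\ge s$. Thus $1/p_B\le1/2+b$, which is trivially true also when $b=1/2$.

Conversely, Fourier type $q$ gives $\|F_x\|_2\le CK^{1/q-1/2}|x|_2$ for $x$ supported in $[0,K)$. By Lemma \ref{psi}(ii), $b\le1/q-1/2$.
\end{proof}

For part (b) we need large sums at many different lengths, all built from a single marginal law.

\begin{lemma}\label{scales}
Let $p_B\le p<2$. There is $c>0$ with the following property. For all integers $I,n_0\ge1$ there are a probability measure $\nu$ on the unit ball of $B$ and $I$ distinct powers of two $n\ge n_0$ such that, for each of these $n$, some random variables $Z_0,\dots,Z_{n-1}$, each with law $\nu$, satisfy
$$P\Big(\max_{0\le l\le l'<n}\Big\|\sum_{k=l}^{l'}e^{ikt}Z_k\Big\|\ge cn^{1/p}\Big)\ge c\quad\text{for every }t.$$
\end{lemma}

\begin{proof}
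In this proof $K,L,M$ are powers of two, and the constants depend only on $p$ and $B$. Put $a=1/p-1/2>0$. By part (c), $\psi(K)\ge K^a$ for all $K$. Let
$$D=D(M)=\max_{K\le M}\psi(K)K^{-a}\ge1.$$

\emph{Step 1: higher integrability.} Fix $p<s<2<u<s'$. Let $y$ be supported in $[0,K)$, where $K\le M$. By \eqref{dyadic}, $\|F_y\|_2\le CDK^{1/p-1/s}|y|_s$. Lemma \ref{improve}, with $A=[0,K)$, improves this to
\begin{equation}\label{Lu}
\|F_y\|_u\le C_1DK^{1/p-1/s}|y|_s.
\end{equation}

\emph{Step 2: a bounded extremal family.} There are $\kappa\ge1$ and arbitrarily large $M$ such that $\psi(M)\ge DM^a/\kappa$. Indeed, if $D(M)$ is bounded, take $\kappa=\sup_MD(M)$ and any $M$. Otherwise take $\kappa=1$ and any $M$ at which $D(M)$ increases.

For such an $M$, Lemma \ref{psi}(ii) provides $y$ supported in $[0,M)$ with $|y|_2^2=M$ and $\|F_y\|_2\ge2c_1DM^{1/p}$. Let $y'$ consist of the terms of $y$ with norm greater than $R$. Then $|y'|_s^s\le R^{s-2}M$. By \eqref{Lu}, $\|F_{y'}\|_2\le c_1DM^{1/p}$ if $R$ is a sufficiently large constant. Hence $x=(y-y')/R$ satisfies
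\begin{equation}\label{flat}
\max_k\|x_k\|\le1,\qquad\|F_x\|_2\ge c_2DM^{1/p}.
\end{equation}
Let $\nu$ be the law of $e^{i\phi}x_U$, where $\phi$ and $U$ are independent and uniform on the circle and on $\{0,\dots,M-1\}$.

\emph{Step 3: decimation.} Write $M=KL$. We allow any $L$ if $D(\cdot)$ is bounded, and only $L=1$ otherwise. In both cases $\psi(L)\le\kappa L^a$. Take independent uniform variables $\phi,\tau$ on the circle, $J\in\{0,\dots,L-1\}$ and $V\in\{0,\dots,K-1\}$. Define
$$Z_k=e^{i(\phi+k\tau)}x_{J+L((k+V)\bmod K)},\qquad k\ge0.$$
Each $Z_k$ has law $\nu$. Choose $l\in[0,K)$ with $l+V\equiv0\pmod K$. With $G_j$ as in \eqref{fft},
$$W:=\Big\|\sum_{k=l}^{l+K-1}e^{ikt}Z_k\Big\|=\|G_J(t+\tau)\|.$$
Integrating \eqref{fft} and using \eqref{flat}, we obtain
$$(EW^2)^{1/2}\ge\frac{\|F_x\|_2}{\sqrt L\,\psi(L)}\ge\frac{c_2}{\kappa}DK^{1/p}.$$
On the other hand, $(EW^u)^{1/u}\le C_1DK^{1/p}$ by \eqref{Lu}. Since $u>2$, the Paley--Zygmund inequality yields $P(W\ge c_3DK^{1/p})\ge c_3$.

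If $D(\cdot)$ is bounded, take $M$ large and use $n=2M/L$ for $L=1,2,\dots,2^{I-1}$. Otherwise take $M\ge n_0$ so large that $D\ge2^I$, and use $n=2M,4M,\dots,2^IM$. In both cases $n\ge2K$ and $DK^{1/p}\ge n^{1/p}/2$.
\end{proof}

\begin{proof}[Proof of (b)]
For $j\ge1$, apply Lemma \ref{scales} with $I=2^j$. This gives measures $\nu_j$ and sets $\mathcal N_j$, each consisting of $2^j$ powers of two. By the choice of $n_0$ we can make these sets disjoint. Let $\mu=\sum_j2^{-j}\nu_j$.

We define $(X_k)$ independently on the blocks $[n,2n)$, where $n$ is a power of two. Suppose $n\in\mathcal N_j$. With probability $2^{-j}$, fill the block with $Z_0,\dots,Z_{n-1}$. Otherwise fill it with independent variables of law $(\mu-2^{-j}\nu_j)/(1-2^{-j})$. Fill all remaining blocks with independent variables of law $\mu$. Then every $X_k$ has law $\mu$.

Fix $t$. Let $A_n$ be the event that the sum of $e^{ikt}X_k$ over some subinterval of $[n,2n)$ has norm at least $cn^{1/p}$. These events are independent, and $\sum_{n\in\mathcal N_j}P(A_n)\ge c$ for each $j$. So almost surely infinitely many of them occur. On $A_n$ there is $k\in[n-1,2n)$ with $\|S_k(t)\|\ge cn^{1/p}/2\ge ck^{1/p}/4$.
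\end{proof}

\subsection{Proof of Theorem \ref{weak}}

\begin{lemma}\label{stein}
Let $1<p<2$. If condition (b) of Theorem \ref{weak} fails, there are families $x^j$, $j\ge1$, with $|x^j|_p\le2^{-j}$ and $\lambda(\|F_{x^j}\|>1)>1/10$.
\end{lemma}

\begin{proof}
Otherwise, by homogeneity, there is $N$ such that $\lambda(\|F_y\|>N|y|_p)\le1/10$ for all $y$. Fix $x$ and $h>0$ with $\mu=\lambda(\|F_x\|>h)>0$, and let $m=\lceil1/\mu\rceil$. Take independent symmetric signs $\varepsilon_l$ and uniform angles $\tau_l$, and put
$$y_k=x_k\sum_{l=1}^m\varepsilon_le^{ik\tau_l},\qquad\text{so that}\qquad F_y(t)=\sum_{l=1}^m\varepsilon_lF_x(t+\tau_l).$$
Since $E|y|_p^p\le m^{p/2}|x|_p^p$, we have $P(|y|_p>10\sqrt m\,|x|_p)\le1/10$. Therefore
$$(\lambda\times P)\big(\|F_y\|>10N\sqrt m\,|x|_p\big)\le1/5.$$
On the other hand, for each $t$, some $\|F_x(t+\tau_l)\|$ exceeds $h$ with probability at least $1-1/e$. Conditioning on the angles and using \eqref{sym}, we get $(\lambda\times P)(\|F_y\|>h)\ge(1-1/e)/2>1/5$. Hence $h<10N\sqrt m\,|x|_p$, and so $\mu\le200N^2|x|_p^2/h^2$. Integrating over $h$ gives (b), a contradiction.
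\end{proof}

\begin{proof}[Proof of Theorem \ref{weak}]
Lemma \ref{improve} gives (b)$\Rightarrow$(a), and (c)$\Rightarrow$(d) is trivial.

(a)$\Rightarrow$(c). Since $p'>2$, \eqref{W} implies $\|F_x\|_2\le C|x|_p$. By Lemma \ref{max}, every identically distributed sequence satisfies
$$E\int\max_{k\le n}\|S_k(t)\|^p\lambda(dt)\le CnE\|X_1\|^p.$$
Given $\delta>0$, choose a Borel map $g:B\to B$ with finite range and $E\|X_1-g(X_1)\|^p<\delta$. The variables $g(X_k)$ lie in a finite-dimensional space, which has Fourier type $2$. So they satisfy (c), by Theorem \ref{strong}(a). Apply the last display to $X_k-g(X_k)$ and let $\delta\to0$.

(d)$\Rightarrow$(b). Suppose that (b) fails, and take $x^j$ from Lemma \ref{stein}. After a shift of indices, $x^j$ is supported in $[0,L_j/2)$, where $L_1<L_2<\cdots$ are odd primes. Let $V_j$ be uniform modulo $L_j$ and let $\varepsilon^j_m$ be symmetric signs, all independent. Put
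$$X^j_k=L_j^{1/p}\,\varepsilon^j_{\lfloor(k+V_j)/L_j\rfloor}\,x^j_{(k+V_j)\bmod L_j},\qquad X_k=\sum_jX_k^j.$$
The series converges in $L^p$, because $E\|X_k^j\|^p=|x^j|_p^p$. The sequence $(X_k)$ is a factor of a product of towers, of distinct prime heights, over Bernoulli shifts. Hence it is stationary and ergodic.

Let $n=L_j$. With probability at least $1/2$, the residue of $1+V_j$ is zero or exceeds $L_j/2$. In that case the indices $k=1,\dots,n$ traverse the support of $x^j$ within one period, so that $\|\sum_{k\le n}e^{ikt}X_k^j\|=n^{1/p}\|F_{x^j}(t)\|$. The sequence $X^j$ is symmetric and independent of the others. By \eqref{sym}, $(\lambda\times P)(\|S_n\|>n^{1/p})\ge1/40$ for every $n=L_j$. This contradicts (d).
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
By Lemma \ref{improve} and Theorem \ref{strong}(a), it is enough to verify condition (b) of Theorem \ref{weak}.

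(a) Suppose that this condition fails, and take $x^j$ and $L=L_j$ as above. Let $\alpha,\beta$ be uniform modulo $L$ and let $\phi,\tau$ be uniform angles, all independent. For $1\le k\le L$ put
$$U_k=(\alpha k+\beta)\bmod L,\qquad Y^j_k=L^{1/p}\zeta_kx^j_{U_k},\qquad\zeta_k=\begin{cases}e^{i(\phi+U_k\tau)},&\alpha\ne0,\\ e^{i(\phi+k\tau)},&\alpha=0.\end{cases}$$
The $U_k$ are pairwise independent and uniform. Conditionally on $(\alpha,\beta)$, so are the $\zeta_k$. Thus the $Y_k^j$ are pairwise independent, identically distributed and symmetric, with $E\|Y_k^j\|^p=|x^j|_p^p$. Extend $Y^j$ to all $k$ by independent copies of this block. Take the sequences $Y^j$ independent, and set $Y_k=\sum_jY_k^j$.

The sequence $(Y_k)$ is of the kind considered in (a). When $\alpha\ne0$ we have $\|\sum_{k\le L}Y_k^j\|=L^{1/p}\|F_{x^j}(\tau)\|$. By \eqref{sym}, $P(\|\sum_{k\le L}Y_k\|>L^{1/p})\ge1/40$ for every $L=L_j$, a contradiction.

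(b) Take $f=\sum_kx_kI_{[k-1/2,k+1/2)}$. Then $\hat f(v)=F_x(-2\pi v)\sin(\pi v)/(\pi v)$. Restricting the integral to $|v|\le1/2$ gives $\|F_x\|_p\le C|x|_p$.
\end{proof}

\section{Appendix: Details about Remark \ref{rem}}

\begin{proof}[Proof of (a)]
The space $\ell^p$ has Fourier type $p$, by the Minkowski and Hausdorff--Young inequalities. Its unit vectors show that $p_B=p$. So the claims about the Fourier transform follow from Theorems \ref{strong} and \ref{weak}.

For pairwise independent sums we use the chaining idea of Rio (1995). Let $(\eta_k)$ be centered, pairwise independent copies of a scalar variable $\eta\in L^p$. We claim that there are $Z_m\ge0$ with $\sum_mEZ_m\le CE|\eta|^p$ such that, for $n=2^m$,
\begin{equation}\label{scalar}
\frac1n\max_{k\le n}|\eta_1+\dots+\eta_k|^p\le CE|\eta|^p+\frac Cn\sum_{k\le n}|\eta_k|^p+Z_m.
\end{equation}
Normalize $E|\eta|^p=1$, and put $b=n^{1/p}$ and $a=1/p-1/2$. Write $\eta=\eta^>+\sum_{d=0}^m\eta^{(d)}$, where $\eta^>=\eta I\{|\eta|>b\}$, $\eta^{(0)}=\eta I\{|\eta|\le1\}$, and $\eta^{(d)}=\eta I\{2^{d-1}<|\eta|^p\le2^d\}$ for $d\ge1$. We center each piece separately.

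The numbers $g_m=b^{p-1}E|\eta^>|$ satisfy $\sum_mg_m\le C$. So centering the first piece costs at most $bg_m\le Cb$. Let $R$ be the sum of the $|\eta_k^>|$, $k\le n$, with a largest term removed. The $p$th power of that term is at most $\sum_{k\le n}|\eta_k|^p$. Also $R^2\le\sum_{k\ne l}|\eta_k^>||\eta_l^>|$, so $ER^2\le b^2g_m^2$.

For the piece $\eta^{(d)}$, split $[1,k]$ into dyadic blocks of distinct lengths $2^l$, $d\le l\le m$, and a remainder contained in one block of length $2^d$. The remainder contributes at most the centered sum of $|\eta^{(d)}_k|$ over that block, plus $2^{d+1}E|\eta^{(d)}|\le4\cdot2^{d/p}$. Put $e_d=E|\eta^{(d)}|^p$. For each fixed length, the largest modulus of a centered block sum in $[1,n]$ has $L^2$ norm at most $(nE|\eta^{(d)}|^2)^{1/2}\le b2^{-(m-d)a}e_d^{1/2}$. Hence the pieces $\eta^{(d)}$ together contribute at most $Cb+\Delta$, where
$$b^{-1}(E\Delta^2)^{1/2}\le\sum_{d\le m}(m-d+2)2^{-(m-d)a}e_d^{1/2}.$$
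Since $\sum_de_d=1$, the squares of the right side have sum over $m$ at most $C$, by Young's inequality. As $v^p\le1+v^2$ for $v\ge0$, \eqref{scalar} follows with $Z_m=C(R^2+\Delta^2)/b^2$.

Now let $(Y_k)$ be a sequence in $\ell^p$ as in the statement, and sum \eqref{scalar} over the coordinates. The sum of the terms $Z_m$ tends to zero a.s. as $m\to\infty$. Etemadi's theorem, applied to $\|Y_k\|^p$, then gives
$$\limsup_nn^{-1}\|Y_1+\dots+Y_n\|^p\le CE\|Y_1\|^p\quad\text{a.s.}$$
Apply this bound to the coordinates beyond $N$, apply the scalar law (Rio, 1995; Korchevsky, 2014) to the first $N$, and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of (b)]
We use the modified form of Tsirelson's norm (Casazza and Shura, 1989, Chapter V). It is a lattice norm $\|\cdot\|_T$ on finitely supported sequences, the unit vectors have norm one, and it is not equivalent to the $\ell^1$ norm. It satisfies
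\begin{equation}\label{T}
\|z\|_T\ge\frac12\sum_{j=1}^k\|zI_{A_j}\|_T\quad\text{for disjoint }A_1,\dots,A_k\subset[k,\infty).
\end{equation}
Let $q=p'$, and let $B$ be the completion of the finitely supported complex sequences under $\|z\|=\||z|^q\|_T^{1/q}$. Fourier type $p$ implies cotype $q$ (Garc\'ia-Cuerva et al., 1998). Applied to multiples of the unit vectors, cotype $q$ would make $\|\cdot\|_T$ equivalent to the $\ell^1$ norm. So $B$ does not have Fourier type $p$.

By Lemma \ref{improve} it remains to prove $\|F_x\|_2\le C|x|_p$. We may assume that the terms of $x$ are finitely supported. List them as $z_1,z_2,\dots$ in order of decreasing norm, with frequencies $m_1,m_2,\dots$. Put $z_k'=z_kI_{[1,k)}$ and $z_k''=z_k-z_k'$, and write $F_x=F'+F''$ accordingly.

By \eqref{T} for singletons, the $j$th largest coordinate of any $z$ has modulus at most $(4/j)^{1/q}\|z\|$. Hence $\|z_k'\|_{\ell^2}^2\le Ck^{2/p-1}\|z_k\|^2$. Since $\|\cdot\|\le\|\cdot\|_{\ell^2}$ and $k\|z_k\|^p\le|x|_p^p$, Parseval's identity gives
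$$\|F'\|_2^2\le C\sum_kk^{2/p-1}\|z_k\|^2\le C|x|_p^2.$$

For $F''$, choose a measurable $w(t)=(w_n(t))_n\ge0$ in the unit ball of $T^*$ such that $\sum_nw_n(t)|F_n''(t)|^q\ge\|F''(t)\|^q/2$. By \eqref{T}, the coordinatewise maximum of $k$ positive elements of this ball, restricted to $[k,\infty)$, has norm at most $2$. For $k^2$ elements the bound is therefore $4$. Let $A_{n,v}=\{t:w_n(t)>v\}$, and let $t_1,t_2,\dots$ be independent and uniform. Then
$$W_k(n):=\int_0^\infty\min\big(1,k^2\lambda(A_{n,v})\big)\,dv\le2E\max_{j\le k^2}w_n(t_j),$$
and so $\sum_nW_k(n)|z_k''(n)|^q\le8\|z_k\|^q$. For scalars $a_k$ and any measurable $A$,
$$\int_A\Big|\sum_ka_ke^{im_kt}\Big|^q\lambda(dt)\le C\Big(\sum_k|a_k|^p\min\big(1,k^2\lambda(A)\big)^{p/q}\Big)^{q/p}.$$
To see this, use the Hausdorff--Young inequality for the terms with $k^2\lambda(A)\ge1$, and H\"older's inequality with $\sum k^{-2}<\infty$ for the others. Apply this with $A=A_{n,v}$ and $a_k=z_k''(n)$, integrate over $v$ and sum over $n$. Minkowski's inequality in $L^{q/p}$ yields
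$$\|F''\|_q^p\le C\sum_k\Big(\sum_nW_k(n)|z_k''(n)|^q\Big)^{p/q}\le C|x|_p^p.\qedhere$$
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item de Acosta, A. (1981). Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. \emph{Ann. Probab.} 9.
\item Anderson, C. and Dahleh, M. D. (1996). Rapid computation of the discrete Fourier transform. \emph{SIAM J. Sci. Comput.} 17.
\item Bourgain, J. (1982). A Hausdorff--Young inequality for B-convex Banach spaces. \emph{Pacific J. Math.} 101.
\item Bourgain, J. (1988). Vector-valued Hausdorff--Young inequalities and applications. \emph{Lecture Notes in Math.} 1317.
\item Casazza, P. G. and Shura, T. J. (1989). \emph{Tsirelson's Space}. Lecture Notes in Math. 1363.
\item Christ, M. and Kiselev, A. (2001). Maximal functions associated to filtrations. \emph{J. Funct. Anal.} 179.
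\item Dominguez, O. and Veraar, M. (2019). Extensions of the vector-valued Hausdorff--Young inequalities. arXiv:1904.07930.
\item Etemadi, N. (1981). An elementary proof of the strong law of large numbers. \emph{Z. Wahrsch. Verw. Gebiete} 55.
\item Garc\'ia-Cuerva, J., Kazarian, K. S., Kolyada, V. I. and Torrea, J. L. (1998). Vector-valued Hausdorff--Young inequality and applications. \emph{Russian Math. Surveys} 53.
\item Gilbert, A. C., Guha, S., Indyk, P., Muthukrishnan, S. and Strauss, M. (2002). Near-optimal sparse Fourier representations via sampling. \emph{Proc. 34th ACM STOC}.
\item Joffe, A. (1971). On a sequence of almost deterministic pairwise independent random variables. \emph{Proc. Amer. Math. Soc.} 29.
\item Korchevsky, V. (2014). Marcinkiewicz--Zygmund strong law of large numbers for pairwise i.i.d. random variables. arXiv:1404.7454.
\item Maurey, B. and Pisier, G. (1976). S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.} 58.
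\item \emph{Oscillations in the strong law of large numbers for dependent processes on Banach spaces} (2026). arXiv:2612.18519.
\item Peetre, J. (1969). Sur la transformation de Fourier des fonctions \`a valeurs vectorielles. \emph{Rend. Sem. Mat. Univ. Padova} 42.
\item Rio, E. (1995). Vitesses de convergence dans la loi forte pour des suites d\'ependantes. \emph{C. R. Acad. Sci. Paris} 320.
\item Stein, E. M. (1961). On limits of sequences of operators. \emph{Ann. of Math.} 74.
\item Vishakha (2024). On the law of large numbers and convergence rates for the discrete Fourier transform of random fields. arXiv:2401.00640.
\item Zhang, N. (2016). On the law of large numbers for discrete Fourier transform. arXiv:1602.07268.
\end{list}

\end{document}
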